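# Activated zero-error classical communication over uncalibrated quantum channels with no-signalling assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the activated no-signalling-assisted zero-error capacity survives when the channel is not known exactly, so that one code must work for a whole family of finite-dimensional memoryless channels. First, we show that the capacity of any family is a regularized worst case over its *complex Zariski closure*, and we characterize when it is positive. For instance, amplitude damping has capacity zero if the damping is only known to lie in an interval, however short. Second, we remove the regularization for classical-quantum families, and for all quantum families whose input undergoes an unknown unitary from a neighbourhood of the identity. In both cases the capacity is given by a semidefinite packing number of the closure, although the packing number is known to fail for exactly known quantum channels. Third, if the output also undergoes such a unitary, the capacity is the least mutual information of a Choi state supported in the closure. For one channel of input dimension $d$ with both unitaries unknown, it is either zero or at least $\log\frac d{d-1}$, and for the Werner–Holevo channel it is exactly $4/d$.

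## 1 Introduction

Shannon's zero-error capacity [1] depends only on which transitions of a channel are possible. A classical zero-error code therefore needs no precise knowledge of the transition probabilities. If even the possible transitions are uncertain, one has a finite family of graphs, a problem solved by Gargano, Körner and Vaccaro [2] in terms of capacities within a type.

Assistance by no-signalling (NS) correlations makes zero-error communication more tractable. Cubitt, Leung, Matthews and Winter [3] showed that the capacity of a classical channel is then given by its fractional packing number. Duan and Winter [4] found a one-shot semidefinite program (SDP) for quantum channels, and proved that the capacity of a classical-quantum (cq) channel is given by Harrow's semidefinite packing number $\mathsf A$. Duan and Wang [5] allowed a noiseless channel to be borrowed and paid back. They showed that the resulting activated capacity is given by an SDP $\widehat\Upsilon$, that $\widehat\Upsilon=\mathsf A$ for cq channels, and that the capacity of a general channel can exceed $\log\mathsf A$. The tightest published SDP upper bound for general channels is due to Li and Li [6].

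These quantum results assume that the span of the Kraus operators is known exactly. Unlike a classical graph, this subspace moves with the parameters of the channel. The amplitude damping solution in [5], for example, is tuned to damping exactly $3/4$. What remains if the channel has not been calibrated perfectly?

With vanishing error the answer is benign: the entanglement-assisted capacity of a family is a max-min over its members [7]. At zero error, it is known that capacities are discontinuous when noise enlarges the Kraus space [8]. It is also known that a family of quantum hypotheses can be harder to test than each of its members [9]. We know of no earlier determination of the NS-assisted zero-error capacity of a family of quantum channels.

In Section 3 we show that the relevant worst case includes all *complex* values of the unknown parameters and their limits, and that nothing further is lost. This gives a regularized formula for every family and a single-letter criterion for positivity. In Section 4 we obtain a single-letter formula for cq families. In Section 5 we show that the same packing formula holds for fully quantum families whose input frame is unknown. When both frames are unknown it becomes a minimum of mutual informations.

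## 2 Zero-error communication over a known channel

All spaces are finite-dimensional, $\log=\log_2$, and $d=\dim A$. The letters $\rho,\sigma,\omega$ denote states, and identity tensor factors are often omitted. A channel has a Choi matrix $J\ge0$ on $A\otimes B$ with $\operatorname{Tr}_BJ=1_A$. We identify its non-commutative bipartite graph with the support $K\subseteq A\otimes B$ of $J$.

For any subspace $L\subseteq A\otimes B$, with projection $P_L$, put
$$
\begin{aligned}
\widehat\Upsilon(L)=\max\ &\operatorname{Tr}S_A\\
\text{s.t. }&0\le U_{AB}\le S_A\otimes1_B,\quad \operatorname{Tr}_AU_{AB}\le1_B,\\
&\operatorname{Tr}P_L(S_A\otimes1_B-U_{AB})=0 .
\end{aligned}\tag{1}
$$
The SDP $\Upsilon(L)$ is the same with $\operatorname{Tr}_AU=1_B$. We use the following facts about the graph $K$ of a channel.

- (a) One NS-assisted use carries exactly $\lfloor\Upsilon(K)\rfloor$ messages without error [4, Theorem 1].
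- (b) The one-shot activated capacity $\sup_\ell\log[\Upsilon(K\otimes\Delta_\ell)/\ell]$ equals $\log\widehat\Upsilon(K)$. Here $\Delta_\ell$ is the noiseless channel with $\ell$ symbols [5, Theorem 3].
- (c) The asymptotic capacity satisfies $C_{0,\rm NS}(K)\ge\log\widehat\Upsilon(K)$ [5, Theorem 8 and Proposition 9].
- (d) If $P_K=\sum_x|x\rangle\langle x|\otimes P_x$, then $\widehat\Upsilon(K)=\max\{\sum_xs_x: s_x\ge0,\ \sum_xs_xP_x\le1\}$ [5, Theorem 7].

We also use the de Finetti reduction [10]. Every permutation-invariant $T\ge0$ on $B^{\otimes n}$ satisfies
$$
\|T\|_\infty\le(n+1)^{(\dim B)^2}\max_\sigma\operatorname{Tr}T\sigma^{\otimes n}.\tag{2}
$$

Call $S\ge0$ *admissible* for $L$ if $\{S,U\}$ is feasible in (1) for some $U$. The admissible operators form a closed convex set. It contains all states, and it grows when $L$ shrinks.

**Lemma 1.** *Let $T_L(S)=\operatorname{Tr}_A[\sqrt S\,P_{\sqrt SL}\sqrt S]$. Then $S$ is admissible for $L$ if and only if $T_L(S)\le1_B$.*

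**Proof.** The first constraint in (1) says that $U=\sqrt SW\sqrt S$ with $0\le W\le1$. The last then says that $1-W$ annihilates $\sqrt SL$, that is, $W\ge P_{\sqrt SL}$. So the smallest possible $U$ is obtained from $W=P_{\sqrt SL}$. ∎

Note that $T_L(sS)=sT_L(S)$ and $\operatorname{Tr}T_L(S)\sigma=\operatorname{Tr}P_{\sqrt SL}(S\otimes\sigma)$. Also $T_{L\otimes L'}(S\otimes S')=T_L(S)\otimes T_{L'}(S')$, so $\widehat\Upsilon$ is super-multiplicative.

## 3 Activated zero-error communication without calibration

### 3.1 The capacity of a family

Let $\mathcal F$ be a nonempty set of channels with common input and output spaces, identified with the set of their graphs. One member is used $n$ times. The code, including the NS correlation, may not depend on which member it is, and must make no error for any of them. Put
$$
\mathcal F^{(n)}=\sum_{K\in\mathcal F}K^{\otimes n}.
$$
We use the same notation for any set of subspaces.

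The error probability of a fixed code on a channel with Choi matrix $J$ has the form $\operatorname{Tr}JZ$ with $Z\ge0$. Thus the code works for all of $\mathcal F$ exactly when $\mathcal F^{(n)}\subseteq\ker Z$. Moreover, $\mathcal F^{(n)}$ is itself the graph of a channel, namely a finite mixture of $n$-th tensor powers of members of $\mathcal F$. By (a) and (b), $n$ uses carry $\lfloor\Upsilon(\mathcal F^{(n)})\rfloor$ messages, and their activated capacity is $\log\widehat\Upsilon(\mathcal F^{(n)})$.

**Definition 2.** The NS-assisted zero-error capacity of $\mathcal F$ and its activated version are
$$
C_{0,\rm NS}(\mathcal F)=\sup_n\tfrac1n\log\lfloor\Upsilon(\mathcal F^{(n)})\rfloor,\qquad
C^a_{0,\rm NS}(\mathcal F)=\sup_n\tfrac1n\log\widehat\Upsilon(\mathcal F^{(n)}).
$$

**Proposition 3.** *The two capacities are equal, and the second supremum is a limit.*

**Proof.** We have $\mathcal F^{(m+n)}\subseteq\mathcal F^{(m)}\otimes\mathcal F^{(n)}$. Hence $\widehat\Upsilon(\mathcal F^{(n)})$ is super-multiplicative in $n$, and Fekete's lemma gives the limit. The same inclusion and (c) give
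$$
mC_{0,\rm NS}(\mathcal F)\ge C_{0,\rm NS}(\mathcal F^{(m)})\ge\log\widehat\Upsilon(\mathcal F^{(m)}).
$$
The reverse inequality follows from $\Upsilon\le\widehat\Upsilon$. ∎

The subspaces of $A\otimes B$ form a finite union of complex Grassmannians, which is a projective variety.

**Definition 4.** Let $\overline{\mathcal F}$ be the Zariski closure of $\mathcal F$ in this variety, and let
$$
\widehat\Upsilon_m(\overline{\mathcal F})=\max\{\operatorname{Tr}S:\ S\text{ is admissible for }L^{\otimes m}\text{ for each }L\in\overline{\mathcal F}\}.
$$

The set $\overline{\mathcal F}$ is compact, and its members need not be graphs of channels. Suppose that $\theta\mapsto L_\theta$ is holomorphic on $\mathbb C^k$ and that $L_\theta\in\overline{\mathcal F}$ on some open ball of $\mathbb R^k$. By the identity theorem, $L_\theta\in\overline{\mathcal F}$ for all complex $\theta$. The radius of the ball is therefore irrelevant.

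In $\widehat\Upsilon_m$ only the input $S$ is common to all $L$. The decoding variable $U$ may depend on $L$. The main result says that this freedom is worth nothing asymptotically, once the closure has been taken.

**Theorem 5.** *For every family $\mathcal F$,*
$$
C_{0,\rm NS}(\mathcal F)=\sup_m\tfrac1m\log\widehat\Upsilon_m(\overline{\mathcal F}).
$$

**Proof.** The condition $L^{\otimes m}\subseteq\mathcal F^{(m)}$ is Zariski closed in $L$, so
$$
\overline{\mathcal F}^{(m)}=\mathcal F^{(m)}.\tag{3}
$$
This gives the converse $\widehat\Upsilon(\mathcal F^{(m)})\le\widehat\Upsilon_m(\overline{\mathcal F})$.

For achievability, let $S$ be admissible for each $L^{\otimes m}$. By mixing with the maximally mixed state we may assume $S>0$, at an arbitrarily small loss in trace. The set $\mathcal G=\{\sqrt SL^{\otimes m}:L\in\overline{\mathcal F}\}$ is the image of a projective variety under a morphism, so it is Zariski closed [11]. By (3), $\mathcal G^{(k)}=\sqrt S^{\otimes k}\mathcal F^{(mk)}$.

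For a state $\sigma$ on $B^{\otimes m}$ put $w_\sigma=\sqrt{S\otimes\sigma}$. If $\|z\|_2\le1$ and the range of $z$ lies in some $L'\in\mathcal G$, then Lemma 1 gives
$$
|\operatorname{Tr}z^\dagger w_\sigma|^2\le\|P_{L'}w_\sigma\|_2^2=\operatorname{Tr}P_{L'}(S\otimes\sigma)\le1 .
$$
Fix $\gamma>1$. By Lemma 6 below, with $r=1$, there are arbitrarily large $k$ such that for all $\sigma$
$$
\operatorname{Tr}T_{\mathcal F^{(mk)}}(S^{\otimes k})\,\sigma^{\otimes k}=\|P_{\mathcal G^{(k)}}w_\sigma^{\otimes k}\|_2^2\le\gamma^{2k}.
$$
By (2), applied to the $k$ blocks, $S^{\otimes k}/(\gamma^{2k}\operatorname{poly}(k))$ is admissible for $\mathcal F^{(mk)}$. Letting $k\to\infty$ and then $\gamma\to1$ gives $C_{0,\rm NS}(\mathcal F)\ge\frac1m\log\operatorname{Tr}S$. ∎

The remaining step is an application of Gelfand's spectral radius formula. It is in the spirit of Zhang's extension theorem for sections of line bundles [12]. The algebra in its proof, and the description of its characters, are familiar from commutative subproduct systems [13].

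For a set $\mathcal G$ of subspaces of a Hilbert space $H$, let $X(\mathcal G)$ be the set of operators on $H$ whose range lies in some member of $\mathcal G$. Let $\operatorname{Sym}$ average an operator on $H^{\otimes n}$ over conjugation by permutations of the factors.

**Lemma 6.** *Let $\mathcal G$ be nonempty and Zariski closed, and let $\mathcal W$ be a compact set of operators on $H^{\otimes r}$. Suppose that $|\operatorname{Tr}(z^{\otimes r})^\dagger w|<\gamma$ for all $w\in\mathcal W$ and all $z\in X(\mathcal G)$ with $\|z\|_2\le1$. Then for every sufficiently large power of two $k$,*
$$
\|P_{\mathcal G^{(rk)}}\operatorname{Sym}(w^{\otimes k})\|_2\le\gamma^k\qquad\text{for all }w\in\mathcal W .
$$

**Proof.** The cone $X=X(\mathcal G)$ is the image of the closed set $\{(L,z):L\in\mathcal G,\ \operatorname{ran}z\subseteq L\}$ under projection along a projective variety. It is therefore Zariski closed [11], and so it is the common zero set of some homogeneous polynomials.

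Write $\langle\cdot,\cdot\rangle$ for the Hilbert–Schmidt inner product. The map $Q_nx=P_{\mathcal G^{(n)}}\operatorname{Sym}(x)$ is a product of two commuting orthogonal projections. The operators with range in $\mathcal G^{(n)}$ are spanned by products $z_1\otimes\dots\otimes z_n$ whose factors all have range in one $L\in\mathcal G$. By polarization, the range of $Q_n$ is therefore
$$
V_n=\operatorname{span}\{z^{\otimes n}:z\in X\}.
$$
Since $V_{n+n'}\subseteq V_n\otimes V_{n'}$, we have $Q_{n+n'}=Q_{n+n'}(Q_n\otimes Q_{n'})$. Hence the product $x\cdot x'=Q_{n+n'}(x\otimes x')$ makes the $\ell^1$-sum of $V_0=\mathbb C,V_1,V_2,\dots$ a commutative unital Banach algebra.

Let $\chi$ be a character of this algebra. It has norm one, so $\chi(Q_1v)=\langle z,v\rangle$ for some operator $z$ with $\|z\|_2\le1$. By multiplicativity and linearity,
$$
\chi(Q_nx)=\langle z^{\otimes n},x\rangle\qquad\text{for all }n\text{ and }x.
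$$
If a homogeneous polynomial $v\mapsto\langle x,v^{\otimes n}\rangle$ vanishes on $X$, then $Q_nx=0$, so it also vanishes at $z$. Thus $z\in X$, and $|\chi(Q_rw)|<\gamma$ for $w\in\mathcal W$. Gelfand's formula now gives
$$
\lim_{k\to\infty}\|Q_{rk}w^{\otimes k}\|_2^{1/k}=\max_\chi|\chi(Q_rw)|<\gamma .
$$
Along $k=2^j$, the functions $w\mapsto\|Q_{rk}w^{\otimes k}\|_2^{1/k}$ are continuous and non-increasing in $j$. The sets on which they are below $\gamma$ form an increasing open cover of $\mathcal W$. By compactness, one of them is all of $\mathcal W$. ∎

### 3.2 Positivity of the capacity

For a known channel, the next criterion and the super-dense coding bound are in [4] and [5, Proposition 9].

**Proposition 7.** *For every family $\mathcal F$, the following are equivalent:*

1. *$C_{0,\rm NS}(\mathcal F)>0$;*
2. *$\widehat\Upsilon(\mathcal F^{(n)})>1$ for some $n$;*
3. *no $L\in\overline{\mathcal F}$ contains $A\otimes|b\rangle$ for a unit vector $b$.*

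*Moreover,*
$$
C_{0,\rm NS}(\mathcal F)\ge\min_{L\in\overline{\mathcal F}}\log\frac d{\|\operatorname{Tr}_AP_L\|_\infty}.\tag{4}
$$

**Proof.** The first two are equivalent by Proposition 3. Since $T_L(1_A)=\operatorname{Tr}_AP_L$, Theorem 5 with $m=1$ gives (4). We have $\langle b|\operatorname{Tr}_AP_L|b\rangle\le d$, with equality exactly when $A\otimes|b\rangle\subseteq L$. So (4) and compactness show that 3 implies 1.

If 3 fails, then $(A\otimes|b\rangle)^{\otimes n}\subseteq\mathcal F^{(n)}$ by (3). Every feasible solution of (1) then has $\operatorname{Tr}S=\langle b^{\otimes n}|\operatorname{Tr}_AU|b^{\otimes n}\rangle\le1$, so 2 fails. ∎

**Example.** Amplitude damping with parameter $r\in(0,1)$ has graph
$$
K_t=\operatorname{span}\{|00\rangle+t|11\rangle,\ |10\rangle\},\qquad t=\sqrt{1-r}.
$$
A finite set of such graphs is Zariski closed, so it has positive capacity. The closure of an infinite set contains $K_0=A\otimes|0\rangle$, so its capacity is zero. Thus the rate $\log\frac98$ found in [5] for $r=3/4$ disappears if we know only that $|r-3/4|<\varepsilon$.

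Finitely many values already matter at finite block length. The spanning vectors of $K_t^{\otimes n}$ are polynomials of degree at most $n$ in $t$. By interpolation, any $n+1$ possible values of $r$ force $\widehat\Upsilon(\mathcal F^{(n)})=1$.

## 4 Capacity of uncalibrated classical-quantum channels

The single-letter formulas involve the operator
$$
G_L(\sigma)=\operatorname{Tr}_B[P_L(1\otimes\sigma)],\qquad 0\le G_L(\sigma)\le1_A .
$$

**Definition 8.** The semidefinite packing number of $\overline{\mathcal F}$ is given by
$$
\log\mathsf A(\overline{\mathcal F})=\sup_\rho\ \inf_{L\in\overline{\mathcal F},\,\sigma}\ \big[-\operatorname{Tr}\rho\log G_L(\sigma)\big].
$$
The bracket is $+\infty$ if the support of $\rho$ is not contained in that of $G_L(\sigma)$.

For one channel this is the number $\mathsf A(K)=\max\{\operatorname{Tr}S:S\ge0,\ \operatorname{Tr}_AP_K(S\otimes1)\le1\}$ of [4, 5]. Indeed, the bracket is linear in $\rho$ and convex in $\sigma$. Exchanging the two optimizations gives $-\log\max_\sigma\lambda_{\min}(G_K(\sigma))$, which is the dual form of $\log\mathsf A(K)$.

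A cq graph has the form $L=\bigoplus_x|x\rangle\otimes L_x$ with all $L_x\neq0$. For a fixed input basis these graphs form a finite union of products of Grassmannians, which is Zariski closed. So the closure of a cq family consists of cq graphs.

**Theorem 9.** *For every family $\mathcal F$ of cq channels with a common input basis,*
$$
C_{0,\rm NS}(\mathcal F)=\log\mathsf A(\overline{\mathcal F})=\sup_pf(p),\qquad f(p)=\inf_{L\in\overline{\mathcal F},\,\sigma}\sum_xp_x\log\frac1{\operatorname{Tr}P_{L_x}\sigma},
$$
*where $p$ ranges over input distributions.*

**Proof.** The second equality holds because $G_L(\sigma)$ is diagonal, with entries $\operatorname{Tr}P_{L_x}\sigma$.

For the converse, $\mathcal F^{(n)}$ is a cq graph. By (3), its projections satisfy $P_{x^n}\ge\bigotimes_iP_{L_{x_i}}$ for each $L\in\overline{\mathcal F}$. Take optimal weights in (d). Some type $p$ carries total weight $s\ge\widehat\Upsilon(\mathcal F^{(n)})/(n+1)^d$. Testing the constraint in (d) on $\sigma^{\otimes n}$ gives
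$$
s\prod_x(\operatorname{Tr}P_{L_x}\sigma)^{np_x}\le1\qquad\text{for all }L,\sigma .
$$
Hence $\widehat\Upsilon(\mathcal F^{(n)})\le(n+1)^d2^{nf(p)}$, and Proposition 3 gives the converse.

For achievability, let $p$ be rational, let $n$ be a multiple of its denominators, and let $\rho_n$ be uniform on the words of type $p$. For each $L\in\overline{\mathcal F}$,
$$
\operatorname{Tr}T_{L^{\otimes n}}(\rho_n)\,\sigma^{\otimes n}=\prod_x(\operatorname{Tr}P_{L_x}\sigma)^{np_x}\le2^{-nf(p)}.
$$
By (2), $\widehat\Upsilon_n(\overline{\mathcal F})\ge2^{nf(p)}/\operatorname{poly}(n)$, so Theorem 5 gives $C_{0,\rm NS}(\mathcal F)\ge f(p)$. For an arbitrary $p$ and $\delta>0$, choose a rational distribution $p'\ge(1-\delta)p$. All terms of $f$ are nonnegative, so $f(p')\ge(1-\delta)f(p)$. ∎

The following example shows that complex parameters cannot be left out.

**Example.** Fix unit vectors $u_0,u_1$ with $|\langle u_0|u_1\rangle|=c$. For real $|\theta|<\varepsilon$, consider the channel with pure outputs
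$$
0\mapsto(\cos\theta,\sin\theta)\otimes u_0,\qquad 1\mapsto(-\sin\theta,\cos\theta)\otimes u_1 .
$$
For every real $\theta$ this is a perfect bit channel. The closure consists of the pairs $(\alpha,\beta)\otimes u_0$ and $(-\beta,\alpha)\otimes u_1$ with $[\alpha:\beta]\in\mathbb{CP}^1$. Their normalized overlap is at most $c$, with equality at $[1:i]$.

Two pure states $P_0,P_1$ of overlap $c'$ satisfy $\operatorname{Tr}P_0\sigma+\operatorname{Tr}P_1\sigma\le1+c'$. Their midpoint attains this bound with equal terms. Therefore $f(p)\le\log\frac2{1+c}$, with equality for uniform $p$, and
$$
C_{0,\rm NS}(\mathcal F)=\log\frac2{1+c}.
$$
A family of perfect bit channels can thus have any capacity between $0$ and $1$.

## 5 Capacity of quantum channels with unknown frames

We say that $\mathcal F$ has an *unknown input frame* if $\overline{\mathcal F}$ is invariant under all unitaries on $A$. We define an *unknown output frame* in the same way with $B$.

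Apply the identity theorem to $\theta\mapsto\exp(i\sum_j\theta_jH_j)L$, where the $H_j$ are a basis of the Hermitian operators. This shows that invariance under unitaries implies invariance under all invertible operators on the same system. It also shows that any family acquires an unknown input frame if its members are preceded by an arbitrary unitary within $\varepsilon$ of the identity. The same holds at the output. As always, the unknown unitary is the same in every use.

Throughout this section $X=X(\overline{\mathcal F})$ and
$$
\Lambda=\max_{L\in\overline{\mathcal F},\,\sigma}\det G_L(\sigma).
$$
We have $\Lambda>0$, because $\operatorname{Tr}_BP_K>0$ for the graph of a channel.

### 5.1 Unknown input frame and the semidefinite packing number

Duan and Wang [5, Proposition 10] found a channel with $C_{0,\rm NS}>\log\mathsf A$. An unknown input frame restores the packing formula for all quantum channels. The code below uses the singlet subspace, a standard protection against collective rotations [14, 15].

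**Theorem 10.** *If $\mathcal F$ has an unknown input frame, then*
$$
C_{0,\rm NS}(\mathcal F)=\log\mathsf A(\overline{\mathcal F})=-\frac1d\log\Lambda .
$$
*Moreover, $\widehat\Upsilon(\mathcal F^{(n)})\le\Lambda^{-n/d}$ for every $n$.*

**Proof.** Let $(L,\sigma)$ attain $\Lambda$, and put
$$
G=G_L(\sigma),\qquad y=G^{-1/2}\otimes\sqrt\sigma,\qquad z_*=P_Ly,\qquad M_\omega(z)=\operatorname{Tr}_B[\sqrt\omega\,z].\tag{5}
$$
In Definition 8 the choice $\rho=1/d$ gives $-\frac1d\log\Lambda$. No $\rho$ gives more, since $G_{uL}(\sigma)=uGu^\dagger$ and the Haar average of $-\operatorname{Tr}\rho\log(uGu^\dagger)$ is $-\frac1d\log\Lambda$. This proves the second equality.

For the converse, let $\{S,U\}$ be feasible for $\mathcal F^{(n)}$. This subspace is invariant under $u^{\otimes n}$ for every unitary $u$ on $A$. By averaging, we may assume that $S$ commutes with all $u^{\otimes n}$.

Lemma 11 below shows that $M_\sigma(z_*)=G^{1/2}$ and that $J=z_*z_*^\dagger$ satisfies $\operatorname{Tr}_BJ=1$. By (3), $Sz_*^{\otimes n}=Uz_*^{\otimes n}$. The Cauchy–Schwarz inequality then gives
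$$
\operatorname{Tr}S(G^{1/2})^{\otimes n}=\operatorname{Tr}\big[\sqrt\sigma^{\otimes n}Uz_*^{\otimes n}\big]\le\sqrt{\operatorname{Tr}U\sigma^{\otimes n}}\sqrt{\operatorname{Tr}UJ^{\otimes n}}\le\sqrt{\operatorname{Tr}S}.
$$
All one-site marginals of $S/\operatorname{Tr}S$ are maximally mixed. By Jensen's inequality, the left side is at least $(\det G)^{n/2d}\operatorname{Tr}S$. Hence $\operatorname{Tr}S\le\Lambda^{-n/d}$.

For achievability, let $n=dk$. Let $\Pi=\int_{SU(d)}u^{\otimes n}du$ be the projection onto the invariant vectors of $A^{\otimes n}$, let $D\le d^n$ be its rank, and put $\rho_n=\Pi/D$. Let $\Omega$ be the projection onto the antisymmetric vector of $A^{\otimes d}$, so that $\operatorname{Tr}\Omega M^{\otimes d}=\det M$ for every $M$. By Schur–Weyl duality the permutations act irreducibly on the range of $\Pi$. Since $\Omega^{\otimes k}\le\Pi$, Schur's lemma gives $\operatorname{Sym}(\Omega^{\otimes k})=\rho_n$.

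Put $w_\omega=\Omega\otimes\sqrt\omega^{\otimes d}$. We have $\Pi\mathcal F^{(n)}\subseteq\mathcal F^{(n)}$ and $\rho_n=D\rho_n^2$, so
$$
\operatorname{Tr}T_{\mathcal F^{(n)}}(\rho_n)\,\omega^{\otimes n}\le\operatorname{Tr}P_{\mathcal F^{(n)}}(\rho_n\otimes\omega^{\otimes n})=D\,\big\|P_{\mathcal F^{(n)}}\operatorname{Sym}(w_\omega^{\otimes k})\big\|_2^2 .\tag{6}
$$
For $z\in X$ with $\|z\|_2\le1$, Lemma 11 gives
$$
|\operatorname{Tr}(z^{\otimes d})^\dagger w_\omega|^2=|\det M_\omega(z)|^2\le\Lambda d^{-d}.
$$
Take $\Lambda'>\Lambda$ and apply Lemma 6 with $r=d$ and $\gamma^2=\Lambda'd^{-d}$. For arbitrarily large $k$, the right side of (6) is at most $(\Lambda')^k$ for all $\omega$. By (2) and Lemma 1, $\widehat\Upsilon(\mathcal F^{(n)})\ge(\Lambda')^{-n/d}/\operatorname{poly}(n)$. Letting $k\to\infty$ and then $\Lambda'\to\Lambda$ completes the proof. ∎

The last part of the next lemma is a first-order argument of Kempf–Ness type [16].

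**Lemma 11.** *Suppose that $\mathcal F$ has an unknown input frame. In the notation (5), every $z\in X$ and every state $\omega$ satisfy*
$$
|\det M_\omega(z)|^2\le\Lambda\,\big(\|z\|_2^2/d\big)^d .\tag{7}
$$
*Equality holds at $(z_*,\sigma)$, where $M_\sigma(z_*)=G^{1/2}$ and $\|z_*\|_2^2=d$. Moreover, $\operatorname{Tr}_Bz_*z_*^\dagger=1_A$.*

**Proof.** Let $\operatorname{ran}z\subseteq L'\in\overline{\mathcal F}$, and put $x=P_{L'}\sqrt\omega$. Tracing out $B$ in each block of $(x\ \ z)^\dagger(x\ \ z)$ gives
$$
\begin{pmatrix}G_{L'}(\omega)&M_\omega(z)\\M_\omega(z)^\dagger&\operatorname{Tr}_Bz^\dagger z\end{pmatrix}\ge0 .
$$
Thus $|\det M_\omega(z)|^2\le\det G_{L'}(\omega)\cdot\det\operatorname{Tr}_Bz^\dagger z$. The arithmetic–geometric mean inequality now gives (7). Directly from (5), $M_\sigma(z_*)=GG^{-1/2}$ and $\|z_*\|_2^2=\operatorname{Tr}GG^{-1}=d$.

Let $h$ be Hermitian and traceless on $A$. Then $e^{th}z_*\in X$, and $M_\sigma(e^{th}z_*)=e^{th}G^{1/2}$ has constant determinant. By (7), $\|e^{th}z_*\|_2^2$ is minimal at $t=0$, so $\operatorname{Tr}hz_*z_*^\dagger=0$. Hence $\operatorname{Tr}_Bz_*z_*^\dagger$ is a multiple of the identity, and its trace is $d$. ∎

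**Example.** For the family of all unitary channels, $\overline{\mathcal F}$ consists of all lines in $A\otimes B$. For the line spanned by a unit vector $\psi$ we have $\det G_L(\sigma)=\det\psi_A\det\sigma$. So $\Lambda=d^{-2d}$, and the capacity is the full $2\log d$.

On the other hand, an operator admissible for all lines of product vectors satisfies $S\le1$, so $\widehat\Upsilon_1(\overline{\mathcal F})\le d$. The supremum in Theorem 5 therefore cannot be restricted to $m=1$.

### 5.2 Two unknown frames and the mutual information

Duan, Severini and Winter [17] minimized the entanglement-assisted capacity over the channels compatible with a graph, as an upper bound on zero-error capacity with feedback. When both frames are unknown, a minimum of this kind is the exact NS-assisted capacity.

**Theorem 12.** *If $\mathcal F$ has unknown input and output frames, then*
$$
C_{0,\rm NS}(\mathcal F)=\min\big\{I(A:B)_\tau:\ \tau\text{ a state},\ \tau_A=1/d,\ \operatorname{supp}\tau\subseteq L\text{ for some }L\in\overline{\mathcal F}\big\}.
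$$

**Proof.** For $\tau_A=1/d$ and any $G'>0$ on $A$, the relative entropy satisfies
$$
D\big(\tau\,\big\|\,(dG')^{-1}\otimes\omega\big)=I(A:B)_\tau+D(\tau_B\|\omega)+\tfrac1d\log\det G'.\tag{8}
$$

First let $\tau$ be feasible, with support in $L'\in\overline{\mathcal F}$. Take $\omega=\tau_B$ and $G'=G_{L'}(\tau_B)$. This operator is invertible, since $G'|a\rangle=0$ would imply $\langle a|\tau_A|a\rangle=0$. By data processing under the measurement $\{P_{L'},1-P_{L'}\}$, the left side of (8) is at least
$$
-\log\operatorname{Tr}P_{L'}\big((dG')^{-1}\otimes\tau_B\big)=0 .
$$
So $I(A:B)_\tau\ge-\frac1d\log\Lambda$, which is the capacity by Theorem 10.

For the reverse inequality we use the notation (5), and show that $P=P_L$ commutes with $y$. The closed cone $X$ is invariant under left multiplication by invertible operators on $B$, and hence by all operators on $B$. Let $E$ be the support projection of $\sigma$. Then $Ez_*\in X$ and $M_\sigma(Ez_*)=M_\sigma(z_*)$. By (7), $\|Ez_*\|_2\ge\|z_*\|_2$, so $Ez_*=z_*$. Thus $P$ preserves $A\otimes\operatorname{supp}\sigma$. We restrict to this subspace, on which $y>0$.

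The operator $h=\ln y$ is the sum of an operator on $A$ and an operator on $B$, so $e^{th}z_*\in X$. By (7), the function
$$
t\mapsto\ln|\det M_\sigma(e^{th}z_*)|^2-d\ln\|e^{th}z_*\|_2^2
$$
is maximal at $t=0$. Evaluating its derivative in an eigenbasis of $y$, and using $P_{ii}=\sum_j|P_{ij}|^2$, we get
$$
0=2\operatorname{Tr}y^2hP-2\operatorname{Tr}y^2PhP=\sum_{i,j}|P_{ij}|^2(y_i^2-y_j^2)(\ln y_i-\ln y_j).
$$
Every term is nonnegative. So $P_{ij}=0$ unless $y_i=y_j$, as claimed.

By Lemma 11 the state $\tau=z_*z_*^\dagger/d=Py^2/d$ is feasible. Since $P$ and $y$ commute, $D(\tau\|y^2/d)=0$. Now (8), with $G'=G$ and $\omega=\sigma$, gives $I(A:B)_\tau\le-\frac1d\log\Lambda$. ∎

### 5.3 One channel between misaligned frames

For a channel $\mathcal N$ with graph $K$ and any $\varepsilon>0$, let
$$
\mathcal F_\varepsilon(\mathcal N)=\{(u\otimes v)K:\ u,v\text{ unitary},\ \|u-1\|_\infty<\varepsilon,\ \|v-1\|_\infty<\varepsilon\}.
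$$
Its Zariski closure is that of the orbit $(GL(A)\times GL(B))K$. Since orbits are constructible, this is also the ordinary closure of the orbit [11].

Theorem 12 therefore minimizes $H(A)+H(B)-H(E)$ over the entanglement polytope [18] of a purification of the Choi state, with environment $E$, subject to $A$ being maximally mixed. In particular, the capacity depends only on the SLOCC class of that purification.

**Proposition 13.** *If $\mathcal N^\dagger(|b\rangle\langle b|)$ is invertible for some unit vector $b$, then $C_{0,\rm NS}(\mathcal F_\varepsilon(\mathcal N))=0$. Otherwise $C_{0,\rm NS}(\mathcal F_\varepsilon(\mathcal N))\ge\log\frac d{d-1}$.*

**Proof.** Invertibility means that $\langle b|K=A$. In that case $|b\rangle\langle b|P_K$ lies in $X$ and has range $A\otimes|b\rangle$, so Proposition 7 gives capacity zero.

Otherwise $\langle b|P_L|b\rangle$ is singular for all $b$ and all $L$ in the orbit. By continuity the same holds in its closure. A singular operator between $0$ and $1_A$ has trace at most $d-1$. Hence $\|\operatorname{Tr}_AP_L\|_\infty\le d-1$, and (4) applies. ∎

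This gap is optimal up to a constant factor. The Werner–Holevo channel $\mathcal N(\rho)=(1-\rho^T)/(d-1)$ has the antisymmetric subspace as its graph. When it is known exactly, (4) shows that its capacity is at least $\log\frac{2d}{d-1}>1$.

**Proposition 14.** *For the Werner–Holevo channel in dimension $d\ge2$ and every $\varepsilon>0$,*
$$
C_{0,\rm NS}(\mathcal F_\varepsilon(\mathcal N))=\frac4d .
$$

**Proof.** By Theorem 10 we must show that $\Lambda=1/16$. By continuity it suffices to take the supremum over the orbit.

We have $(g\otimes g)K=K$ for invertible $g$. By the singular value decomposition, every $L$ in the orbit is spanned, up to local unitaries, by the vectors
$$
\sqrt{\kappa_{ij}}\,|ij\rangle-\sqrt{\kappa_{ji}}\,|ji\rangle\quad(i<j),\qquad\kappa_{ij}=\frac{s_i}{s_i+s_j},\quad s_i>0 .
$$
With $q_j=\sigma_{jj}$, the diagonal entries of $G_L(\sigma)$ are $g_i=\sum_{j\ne i}\kappa_{ij}q_j$. Hadamard's inequality gives $\det G_L(\sigma)\le\prod_ig_i$, with equality for diagonal $\sigma$. Take $q_1=q_2=\frac12$ and $s_1=s_2=1$, and let the other $s_i\to\infty$. The product then tends to $1/16$, so $\Lambda\ge1/16$.

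We show by induction on $d$ that $\prod_ig_i\le1/16$ for every distribution $q$ and all $\kappa_{ij}\ge0$ with $\kappa_{ij}+\kappa_{ji}=1$. For $d=1$ the product is zero. For $d=2$ it is $\kappa_{12}\kappa_{21}q_1q_2\le1/16$. Let $d\ge3$, and suppose that a maximizer has product above $1/16$.

No nonempty proper index set $I$ can have $\kappa_{ij}q_j=0$ for all $i\in I$ and $j\notin I$. Otherwise induction and homogeneity in $q$ would give $\prod_{i\in I}g_i\le1/16$, while the other factors are at most one. In particular, all $q_j$ are positive.

If $\kappa_{ij}>0$, then decreasing it cannot increase the product, which gives $q_ig_i\le q_jg_j$. By the previous paragraph, the set of indices maximizing $q_ig_i$ must then contain every index. Hence
$$
q_ig_i=e/d\quad\text{for all }i,\qquad\text{where }e=\sum_{i<j}q_iq_j .
$$
Stationarity in $q$ gives $\sum_{i\ne j}\kappa_{ij}/g_i=d$. Substituting $1/g_i=dq_i/e$ turns this into $1-q_j-g_j=e$. So the unordered pair $\{q_j,g_j\}=\{\alpha,\beta\}$ does not depend on $j$, and $\alpha+\beta+d\alpha\beta=1$. Say $\beta\le\alpha$.

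If all $g_j$ are equal, then $q$ is uniform and the product is $\big(\frac{d-1}{2d}\big)^d<\frac1{16}$. Otherwise some $g_j$ equals $\beta$, and the product is at most
$$
\alpha^2\beta=\alpha(1-\alpha)\cdot\frac{\alpha}{1+d\alpha}\le\frac14\cdot\frac14 .
$$
Both cases contradict the assumption. ∎

## 6 Discussions

For general families the formula of Theorem 5 is still regularized. We have removed the regularization only for cq families and for an unknown input frame, and a natural next case is an unknown output frame alone. We also do not know whether $\log\frac d{d-1}$ in Proposition 13 can be raised to $4/d$, which would make the Werner–Holevo channel extremal.

Lemma 6 gives no rate of convergence, so the block length needed to approach these capacities remains open. Finally, the identity (3) also constrains unassisted and entanglement-assisted zero-error codes. It would be interesting to know whether the Zariski closure is the only loss in those settings as well.
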